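# An Ostrowski-Reich Theorem for the Gauss-Seidel Method with Oblique Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

For a nonsingular symmetric matrix with positive diagonal, the Gauss-Seidel method converges from every initial guess only if the matrix is positive definite. We determine what replaces this condition when the oblique direction is used. Suppose that no $2\times2$ principal minor vanishes. Then the oblique method converges from every initial guess, in every order that uses each index infinitely often, if and only if the matrix is positive definite or has exactly one positive eigenvalue. The second class contains the multiquadric interpolation matrices. On this class the greedy randomized method with oblique direction converges linearly on every run, while the same method without it diverges unless its first step is exact. The characterization extends to directions built from the last $p$ indices, provided the principal minors of order $p$ share a sign and those of order $p+1$ are nonzero.

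**Keywords:** Oblique Direction, Gauss-Seidel Method, Symmetric Indefinite System, Inertia

## 1. Introduction

Consider the linear system

$$A\beta=b, \tag{1}$$

where $A=(a_{ij})\in\mathbb R^{n\times n}$ is symmetric and nonsingular and $n\ge3$. The normal equations of a least squares problem with full column rank are the case $A=X^{\mathrm T}X$. With the residual $s_k=b-A\beta_k$, a Gauss-Seidel step on the index $j$ is

$$\beta_{k+1}=\beta_k+\frac{s_k^{(j)}}{a_{jj}}e_j. \tag{2}$$

If the diagonal is positive, the theorem of Reich [1] and Ostrowski [2] says that the cyclic method converges from every initial guess exactly when $A$ is positive definite.

Leventhal and Lewis [3] chose the index at random, and Bai and Wu [4] introduced the greedy randomized Gauss-Seidel (GRGS) method. For nearly parallel columns, Wang *et al.* [5] coupled the new index $j=j_{k+1}$ with the previous index $i=j_k$:

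$$\beta_{k+1}=\beta_k+\frac{s_k^{(j)}}{a_{jj}-a_{ij}^2/a_{ii}}\Big(e_j-\frac{a_{ij}}{a_{ii}}e_i\Big). \tag{3}$$

They studied this oblique step in cyclic order and in random order (RGSO). Li and Zhang [6] combined it with the greedy rule, obtaining the GRGSO method, and proved linear convergence in expectation. For the Kaczmarz counterpart, Su *et al.* [7] gave a bound that holds on every run.

These analyses concern Gram matrices, whose correlations $a_{ij}/\sqrt{a_{ii}a_{jj}}$ lie in $[-1,1]$. However, (3) makes sense for every correlation other than $\pm1$, and the oblique iteration counts in [6] stay nearly constant as the correlations approach 1. This suggests looking beyond that value: **for which symmetric matrices does the oblique method converge?**

We know of no analysis of (3) for indefinite matrices. Wathen [8] showed that a symmetric splitting can be contractive only if it preserves the inertia of $A$. Overlapping block methods have been analyzed on indefinite problems using a sufficiently fine coarse space [9] or block diagonal dominance [10]. In radial basis interpolation, polynomial side conditions are used to obtain one fixed semi-inner product [11] [12].

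We call $A$ *Lorentzian* if it is nonsingular, has positive diagonal and has exactly one positive eigenvalue. Our results are the following.

- Among matrices with positive diagonal for which (3) is defined, the oblique method converges in all orders that use each index infinitely often exactly when $A$ is positive definite or Lorentzian (Theorem 7). This follows from a result for methods with longer memory (Theorem 6).
- On Lorentzian matrices GRGSO converges at the rate familiar from the definite case, and GRGS diverges unless its first step is exact (Theorem 8).
- Necessary conditions of the same kind hold for diagonals of mixed sign and for orders without immediate returns (Theorems 9 and 10).

Section 2 fixes notation. Section 3 contains the convergence theory, Section 4 gives examples, and Section 5 concludes.

## 2. Notation and Preliminaries

Let $\beta_*=A^{-1}b$ and $z_k=\beta_*-\beta_k$, so that $s_k=Az_k$. The $j$th entry of $z$ is $z^{(j)}$, and $\|\cdot\|$ is the Euclidean norm. Put $Q(z)=z^{\mathrm T}Az$ and let $\lambda$ be the smallest modulus of an eigenvalue of $A$. Then

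$$|Q(z)|=|(Az)^{\mathrm T}A^{-1}(Az)|\le\|Az\|^2/\lambda. \tag{4}$$

When the diagonal is nonzero, we write

$$\theta_{ij}=1-\frac{a_{ij}^2}{a_{ii}a_{jj}}\quad(i\ne j),\qquad \Delta=\max_{i\ne j}|\theta_{ij}|,\qquad \kappa=\frac{\Delta\operatorname{tr}A}{\lambda}.$$

For an index set $S$, let $A_S$ be the principal submatrix and let

$$N_S=\{z:(Az)^{(j)}=0\text{ for all }j\in S\}.$$

Suppose that $A_S$ is nonsingular, with the convention $\det A_\emptyset=1$. Let $P_S$ be the projection onto $N_S$ along the vectors supported in $S$. Solving the equations in $S$ for the unknowns in $S$ replaces the error $z$ by $P_Sz$.

The vectors $w_{S,j}=P_Se_j$, $j\notin S$, form a basis of $N_S$. In this basis the matrix of $Q$ is the Schur complement $A/A_S$. Its diagonal entries are the *pivots*

$$h_{S,j}=Q(w_{S,j})=\det A_{S\cup\{j\}}/\det A_S.$$

In particular, $h_{\{i\},j}=a_{jj}\theta_{ij}$.

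**Lemma 1** (Haynsworth [13]) If $A_S$ is nonsingular, the inertia of $A$ is the sum of the inertias of $A_S$ and $A/A_S$.

**Lemma 2** Let $A_S$ be nonsingular, $T=S\cup\{j\}$ with $j\notin S$, and $h_{S,j}\ne0$. Then $N_S$ is the $A$-orthogonal direct sum of $N_T$ and the line through $w_{S,j}$. For $z\in N_S$ and $s=Az$,

$$P_Tz=z-\frac{s^{(j)}}{h_{S,j}}w_{S,j},\qquad Q(P_Tz)=Q(z)-\frac{|s^{(j)}|^2}{h_{S,j}}. \tag{5}$$

*Proof.* The vector $w_{S,j}-e_j$ is supported in $S$, so $w_{S,j}^{\mathrm T}Az=(Az)^{(j)}$ for all $z\in N_S$. Hence $N_T$ is the $A$-orthogonal complement of $w_{S,j}$ in $N_S$, and $(Aw_{S,j})^{(j)}=h_{S,j}\neq0$. Both formulas follow. ∎

For $\sigma\in\{1,-1\}$, call $S$ *$\sigma$-definite* if $\sigma Q(z)>0$ for all nonzero $z\in N_S$. In that case $A_S$ is nonsingular, because a null vector of $A_S$, extended by zeros, lies in $N_S$ and has $Q=0$. Every $T\supset S$ is also $\sigma$-definite. Moreover, $\sigma A$ is an inner product on $N_S$, in which $P_T$ is the orthogonal projection onto $N_T$. With $E=\sigma Q$, this gives

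$$E(z)=E(P_Tz)+E(z-P_Tz),\qquad z\in N_S, \tag{6}$$

and all three terms are nonnegative.

## 3. The Oblique Method on Symmetric Systems

Let $1\le p\le n-2$, and suppose that the principal minors of orders $p$ and $p+1$ are nonzero. An *order* is a sequence $j_1,j_2,\dots$ in which any $p+1$ consecutive terms are distinct. It is *complete* if every index occurs infinitely often. With $S_k=\{j_{k-p+1},\dots,j_k\}$, the oblique method with *memory $p$* is

$$z_p=P_{S_p}z_0,\qquad z_{k+1}=P_{S_k\cup\{j_{k+1}\}}z_k\quad(k\ge p). \tag{7}$$

Since $z_k\in N_{S_k}$, every step after the first has the form (5). For $p=1$ the method is one step (2) followed by steps (3). Table 1 restates the greedy version of [6] in terms of $A$.

**Table 1.** GRGSO method for (1), with $a_{jj}>0$ and $\theta_{ij}\ne0$.

| Step | Operation |
|---|---|
| 1 | Draw $j_1$ with probability $a_{j_1j_1}/\operatorname{tr}A$, obtain $\beta_1$ from (2), and set $k=1$. |
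| 2 | If $s_k=0$, stop. Otherwise put $q_j=(s_k^{(j)})^2/a_{jj}$ for all $j$. |
| 3 | Let $V_k$ be the set of $j$ with $q_j\ge\frac12\big(\max_lq_l+s_k^{\mathrm T}s_k/\operatorname{tr}A\big)$. |
| 4 | Draw $j_{k+1}$ from $V_k$ with probabilities proportional to $(s_k^{(j)})^2$. |
| 5 | Obtain $\beta_{k+1}$ from (3), increase $k$, and return to step 2. |

GRGS uses the same greedy selection with (2) in place of (3). By RGSO we mean the version described in [6], in which the indices are drawn independently. We allow arbitrary probabilities $\pi_j>0$, and a draw equal to the previous one leaves the iterate unchanged. The symbol $\mathbb E_k$ denotes expectation given $j_1,\dots,j_k$.

### 3.1. Three Lemmas

On an indefinite matrix the iterates need not stay in any one subspace on which $Q$ is definite. The first lemma shows that it suffices for each two consecutive iterates to share such a subspace. Its proof adapts the standard argument for paracontractions [14].

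**Lemma 3** Let $z_k=P_{T_k}z_{k-1}$ for $k\ge1$, where $T_k\cap T_{k+1}$ is $\sigma$-definite for every $k$. Then $\{z_k\}$ is bounded. If each index lies in infinitely many $T_k$, then $z_k\to0$.

*Proof.* There are finitely many index sets. Hence there is $c>0$ such that $E(z)\ge c\|z\|^2$ on $N_S$ for every $\sigma$-definite $S$. By (6) with $S=T_k\cap T_{k+1}$,

$$E(z_k)=E(z_{k+1})+E(z_k-z_{k+1}),\qquad k\ge1.$$

Thus the sequence is bounded and $z_{k+1}-z_k\to0$.

Suppose that it has a limit point $\bar z\ne0$. The set $J=\{j:(A\bar z)^{(j)}=0\}$ then omits some index. Choose a ball $U$ of radius $2\varepsilon$ about $\bar z$ on which $(Az)^{(j)}\ne0$ for all $j\notin J$. If $z_k\in U$, then $T_k\subset J$, so $\bar z\in N_{T_k}$. Therefore, if both $z_k$ and $z_{k+1}$ lie in $U$, applying (6) to $z_k-\bar z$ gives

$$E(z_{k+1}-\bar z)\le E(z_k-\bar z).$$

Choose $k$ such that all later steps are shorter than $\varepsilon$, $z_k\in U$, and $E(z_k-\bar z)<c\varepsilon^2$. Then $\|z_k-\bar z\|<\varepsilon$, so $z_{k+1}\in U$ and $E(z_{k+1}-\bar z)<c\varepsilon^2$. By induction all later iterates lie in $U$. No index outside $J$ is then used again, contrary to the assumption. ∎

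The next lemma shows that the oblique method can simulate ordinary Gauss-Seidel on a Schur complement.

**Lemma 4** Let $|S|=p$ and $C=(c_{ij})=A/A_S$, and list the elements of $S$ in a fixed way. Let $i_1,i_2,\dots\notin S$. In the order $S,i_1,S,i_2,\dots$, method (7) acts on $N_S$ as the Gauss-Seidel method for $C$ in the order $i_1,i_2,\dots$. If $i\ne j$ and $s^{(i)}=0$, relaxing $j$ and then $i$ in this way multiplies $s^{(j)}$ by

$$\mu=\frac{c_{ij}^2}{c_{ii}c_{jj}}. \tag{8}$$

*Proof.* The step that introduces $i_t$ applies $P_{S\cup\{i_t\}}$. The next $p$ steps apply the same projection and change nothing. By (5), this projection is a Gauss-Seidel step in the basis $\{w_{S,j}\}$.

Now suppose that $(s^{(i)},s^{(j)})=(0,x)$. Relaxing $j$ turns this pair into $(-c_{ij}x/c_{jj},0)$, and relaxing $i$ then gives $(0,\mu x)$. ∎

**Lemma 5** Let the diagonal be positive and let all $\theta_{ij}$ have the same sign $\sigma$. Put $E_k=\sigma Q(z_k)$. For $k\ge1$, every run of GRGSO satisfies

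$$E_{k+1}\le E_k-|E_k|/\kappa. \tag{9}$$

RGSO satisfies $\mathbb E_kE_{k+1}\le E_k-|E_k|/\kappa_\pi$, where $\kappa_\pi=(\Delta/\lambda)\max_j(a_{jj}/\pi_j)$.

*Proof.* By (5), choosing $j$ lowers $E_k$ by at least $|s_k^{(j)}|^2/(\Delta a_{jj})=q_j/\Delta$. The number $\|s_k\|^2/\operatorname{tr}A$ is a weighted mean of the $q_l$. Hence $V_k$ is nonempty, and $q_j\ge\|s_k\|^2/\operatorname{tr}A$ for every $j\in V_k$. For RGSO, $\sum_j\pi_jq_j\ge\|s_k\|^2\min_j(\pi_j/a_{jj})$. In both cases (4) completes the proof. ∎

### 3.2. Convergence Theorems

**Theorem 6** Let $1\le p\le n-2$. Suppose that the principal minors of order $p$ are all positive or all negative, and that those of order $p+1$ are nonzero. The following are equivalent.

(a) $A/A_S$ is positive or negative definite for some $S$ with $|S|=p$.

(b) There is a sign $\sigma$ such that every $S$ with $|S|=p$ is $\sigma$-definite.

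(c) Method (7) converges to $\beta_*$ for every complete order and every initial guess.

(d) Method (7) is bounded for every complete order and every initial guess.

*Proof.* (a)⇒(b). Let $S$ be $\sigma$-definite. Take $j\notin S$ and $i\in S$, and put $T=S\cup\{j\}$ and $S'=T\setminus\{i\}$. Since $\det A_{S'}$ and $\det A_S$ have the same sign, $h_{S',i}$ has the sign of $h_{S,j}$, which is $\sigma$. The set $T$ is $\sigma$-definite, so the decomposition in Lemma 2 shows that $S'$ is $\sigma$-definite. Every set of size $p$ is reached by such exchanges.

(b)⇒(c) is Lemma 3, and (c)⇒(d) is clear. We prove (d)⇒(a) in three steps.

*Step 1: pivots of both signs give some $\mu>1$ in (8).* Suppose that the pivots $h_{S,j}$ with $|S|=p$ take both signs. Then so do the principal minors of order $p+1$. Hence two sets of size $p+1$ that differ in one element have minors of opposite signs. Let $R$ be their union.

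For distinct $i,j\in R$, put $S=R\setminus\{i,j\}$ and $C=A/A_S$. Then

$$c_{ii}c_{jj}=\frac{\det A_{R\setminus\{i\}}\det A_{R\setminus\{j\}}}{(\det A_S)^2},\qquad c_{ii}c_{jj}-c_{ij}^2=\frac{\det A_R}{\det A_S}.$$

For one pair the first quantity is negative, and therefore so is the second. The sign of the second does not depend on the pair, so it is negative for all pairs. Since $|R|\ge3$, two of the minors $\det A_{R\setminus\{l\}}$ have the same sign. For that pair $0<c_{ii}c_{jj}<c_{ij}^2$, which means $\mu>1$.

*Step 2: $\mu>1$ contradicts (d).* We use the orders of Lemma 4 and follow the pair $u=(s^{(i)},s^{(j)})$. As $A$ is nonsingular, we can start in $N_S$ with $u\ne0$. Relaxing $l\notin S$ changes $u$ by a multiple of $(c_{il},c_{jl})$.

For $l=i$ and $l=j$ these two vectors are independent, so one of the two relaxations leaves $u\ne0$. Alternating between $i$ and $j$ from there makes $u$ arbitrarily large, with $u$ lying on each coordinate axis in turn.

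For any other $l$, the multiples of $(c_{il},c_{jl})$ cannot include nonzero points of both axes. We can therefore relax $l$ at a suitable moment and keep $u\ne0$. Doing this for each $l$ in rotation, with sufficiently long alternations in between, gives a complete order with unbounded residuals.

*Step 3: definiteness.* By Steps 1 and 2, all pivots have one sign $\sigma$. Suppose that $S=\{1,\dots,p\}$ is not $\sigma$-definite. As $A/A_S$ is nonsingular, there is $z_0\in N_S$ with $\sigma Q(z_0)<0$. Run the cyclic order from $z_0$.

By (5), $\sigma Q(z_k)$ is nonincreasing, and by (d) it is bounded. Its decrements therefore tend to zero, and (5) gives $z_{k+1}-z_k\to0$. Each entry of $s_k$ vanishes once in every $n$ steps, so $s_k\to0$ and $z_k\to0$. This contradicts $\sigma Q(z_k)\le\sigma Q(z_0)<0$. ∎

From now on $p=1$.

**Theorem 7** Let $A$ have positive diagonal and let all $\theta_{ij}\ne0$. The following are equivalent.

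(a) $A$ is positive definite or Lorentzian.

(b) The oblique method converges to $\beta_*$ for every complete order and every initial guess.

(c) RGSO converges to $\beta_*$ in mean square for every positive probability vector $\pi$ and every initial guess.

If the $\theta_{ij}$ all have the same sign, these are also equivalent to:

(d) GRGSO converges to $\beta_*$ almost surely from every initial guess.

*Proof.* By Lemma 1, (a) says that $A/A_{\{1\}}$ is definite. Theorem 6 therefore gives (a)⇔(b). It also shows that under (a) the $\theta_{ij}$ have one sign $\sigma$ and every singleton is $\sigma$-definite. Then $E_k\ge c\|z_k\|^2$ for $k\ge1$, and Lemma 5 yields (c) and (d).

Suppose that (a) fails and the $\theta_{ij}$ have one sign $\sigma$. Choose $z_0\in N_{\{1\}}$ with $\sigma Q(z_0)<0$. The event $j_1=1$ has positive probability, and on it $E_k\le\sigma Q(z_0)<0$ for all $k$. Thus (c) and (d) fail.

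Finally, suppose that the $\theta_{ij}$ take both signs. Step 1 above gives $S=\{m\}$ and $i,j$ with $\mu>1$. Put $\pi_i=\pi_j=\varepsilon$, give the indices outside $\{m,i,j\}$ total probability at most $\varepsilon^2$, and give the rest to $m$. Start with $s_0^{(m)}=s_0^{(i)}=0$ and $s_0^{(j)}=1$.

Call a string of draws a *round* if it consists of blocks $(m)$, $(i,m)$ and $(j,m)$, and ends with the first $(i,m)$ that comes after a $(j,m)$. Following a draw of $m$ with $s^{(i)}=0$, a round multiplies $s^{(j)}$ by $\mu$ and restores $s^{(i)}=0$. The probability that the next draws form a round is

$$\Big(\frac{\varepsilon\pi_m}{1-\pi_m-\varepsilon\pi_m}\Big)^2,$$

which tends to 1 as $\varepsilon\to0$. Fix $\varepsilon$ and $K$ so that a round of length at most $K$ has probability $q>\mu^{-2}$. Considering a first draw $m$ followed by $N$ such rounds gives

$$\sum_{k\le NK+1}\mathbb E\|s_k\|^2\ge\pi_m(q\mu^2)^N.$$

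Hence $\mathbb E\|s_k\|^2$ is unbounded and (c) fails. ∎

**Theorem 8** Let $A$ be positive definite or Lorentzian, and put $E_k=|Q(z_k)|$.

(i) For $k\ge1$, every run of GRGSO satisfies

$$E_k\le(1-1/\kappa)^{k-1}E_1,\qquad \|s_k\|^2\le\kappa(1-1/\kappa)^{k-1}\|s_1\|^2.$$

RGSO with $\pi_j=a_{jj}/\operatorname{tr}A$ satisfies the same bounds in expectation.

(ii) The oblique sweep $1,2,\dots,n$ satisfies $E_n\le(1-D)E_1$, where

$$D=\frac{\det A}{\prod_{j=1}^na_{jj}\prod_{k=1}^{n-1}\theta_{k,k+1}}\in(0,1].$$

(iii) If $A$ is Lorentzian, every run of GRGS satisfies $E_k\ge(1+\lambda/\operatorname{tr}A)^{k-1}E_1$, and $E_1>0$ unless $\beta_1=\beta_*$.

*Proof.* By Theorem 6, all nonempty sets are $\sigma$-definite, with $\sigma=-1$ in the Lorentzian case. Write $\langle x,y\rangle=\sigma x^{\mathrm T}Ay$ and $E=\sigma Q$.

(i) The first bound follows from Lemma 5. For $z\in N_{\{i\}}$ and $j\ne i$, the Cauchy-Schwarz inequality in $N_{\{i\}}$ gives

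$$|(Az)^{(j)}|^2=\langle w_{\{i\},j},z\rangle^2\le\Delta a_{jj}E(z).$$

Together with (4), this yields $\lambda E_k\le\|s_k\|^2\le\Delta(\operatorname{tr}A)E_k$, and the second bound follows.

(ii) Let $[k]=\{1,\dots,k\}$ and $\bar z_k=P_{[k]}z_1=P_{[k]}z_k$. Put $F_k=E_1-E(\bar z_k)$ and $G_k=E_1-E_k$. By (6), $E(z_k-\bar z_k)=F_k-G_k$.

Fix $k<n$, and let $w=w_{\{k\},k+1}$ and $v=P_{[k]}w=w_{[k],k+1}$. The ratio $t_k=E(v)/E(w)$ lies in $(0,1]$, and the determinant formula for the pivots gives $\prod_kt_k=D$. By (5),

$$G_{k+1}=G_k+g^2,\quad F_{k+1}=F_k+f^2,\qquad g=\frac{|\langle z_k,w\rangle|}{\sqrt{E(w)}},\quad f=\frac{|\langle\bar z_k,v\rangle|}{\sqrt{E(v)}}.$$

In $N_{\{k\}}$ we have $\langle z_k,w\rangle=\langle\bar z_k,v\rangle+\langle z_k-\bar z_k,w-v\rangle$. Hence

$$\sqrt{t_k}\,f\le g+\sqrt{(1-t_k)(F_k-G_k)}.$$

If $F_k\le KG_k$ with $K\ge1$, the Cauchy-Schwarz inequality gives

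$$\begin{aligned}t_kF_{k+1}&\le t_kKG_k+\Big(g+\sqrt{K-1}\sqrt{(1-t_k)G_k}\Big)^2\\&\le t_kKG_k+K\big(g^2+(1-t_k)G_k\big)=KG_{k+1}.\end{aligned}$$

Starting from $F_1=G_1=0$ and $K=1$, we obtain $DF_n\le G_n$. Since $\bar z_n=0$, this is the assertion.

(iii) The first step puts $z_1$ in $N_{\{j_1\}}$, so $Q(z_1)<0$ unless $z_1=0$. By (5) with $S=\emptyset$ and by (4), each later step lowers $Q$ by $q_{j_{k+1}}\ge\lambda|Q(z_k)|/\operatorname{tr}A$. ∎

**Remark** The new case of Theorem 8 is the Lorentzian one. For definite matrices, (ii) follows from Meany's inequality [15], and bounds of type (i) appear in [6] [7].

In both cases $s_k$ vanishes at $j_k$ and $j_{k-1}$ for $k\ge2$. For GRGSO, the term $1/\operatorname{tr}A$ in Lemma 5 can therefore be replaced by $\frac12(1/\gamma_2+1/\operatorname{tr}A)$, where $\gamma_2$ is the sum of the $n-2$ largest diagonal entries. For $A=X^{\mathrm T}X$ this gives exactly the factor of [6]. There $\Delta$ is the largest squared sine of an angle between columns. In the Lorentzian case the correlations have the form $\pm\cosh d_{ij}$, and $\Delta=\max\sinh^2d_{ij}$.

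**Remark** A Lorentzian system can also be made definite by eliminating one unknown, and we claim no better complexity than that route offers. Theorems 7 and 8 describe the unmodified method, which does not need to know which case it is in.

### 3.3. The Role of the Hypotheses

We first drop the assumption that the diagonal is positive.

**Theorem 9** Let the principal minors of orders 1 and 2 be nonzero. Suppose that the oblique method is bounded for every order, complete or not, and every initial guess. Then $A$ has the same inertia as its diagonal, or one of $\pm A$ is Lorentzian.

*Proof.* Take distinct $m,i,j$ and $S=\{m\}$ in Lemma 4. Boundedness excludes $\mu>1$. It also excludes $\mu=1$, since each double relaxation would then add the same nonzero vector to $z$. So $\mu<1$, and

$$\frac{\det A_{\{m,i,j\}}}{a_{mm}a_{ii}a_{jj}}=\theta_{mi}\theta_{mj}(1-\mu).$$

The left side is symmetric in the three indices. Hence $\theta_{mi}$, $\theta_{mj}$ and $\theta_{ij}$ have the same sign, and so all the $\theta_{ij}$ do.

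If they are negative, then $a_{ii}a_{jj}>0$ for all $i,j$. One of $\pm A$ thus has positive diagonal and is not positive definite. The projections for $A$ and $-A$ coincide, so this matrix is Lorentzian by Theorem 6.

If they are positive, let $C=A/A_{\{1\}}$. Its diagonal part $H$ has the signs of $a_{22},\dots,a_{nn}$. By Lemma 4, the Gauss-Seidel iteration matrix $M_R$ of each principal submatrix $C_R$ has bounded powers. Therefore

$$\det(H_R^{-1}C_R)=\det(I-M_R)\ge0.$$

Expanding in principal minors gives $\det(H^{-1}C+tI)>0$ for $t>0$. As $C$ is nonsingular, $C+tH$ is nonsingular for all $t\ge0$. Hence $C$ has the inertia of $H$, and Lemma 1 finishes the proof. ∎

The orders in Lemma 4 contain immediate returns $j_{k+1}=j_{k-1}$. Neither GRGSO nor the original random rule of [5] makes such returns. Without them, the dichotomy survives up to one index.

**Theorem 10** Let $n\ge6$, let the diagonal be positive, and let all principal minors be nonzero. Suppose that the oblique method is bounded for every initial guess and every order that repeats a cycle of at least three distinct indices. Then some principal submatrix of order $n-1$ is positive definite or Lorentzian.

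*Proof.* Color each pair $\{i,j\}$ by the sign of $\theta_{ij}$, and consider a monochromatic cycle with vertex set $R$. Step 3 of Theorem 6 uses only the pivots along the cycle. Applied to errors supported in $R$, it shows that $A_R$ is positive definite or Lorentzian. In particular, all pairs in $R$ have the color of the cycle.

Let $K$ be a largest monochromatic clique, say red. It suffices to show that $|K|\ge n-1$. Since $n\ge6$, Ramsey's theorem gives $|K|\ge3$. A vertex outside $K$ has at most one red edge to $K$, since otherwise a red cycle would enlarge $K$. Two outside vertices cannot have two common blue neighbors in $K$, since the resulting blue 4-cycle would have a red chord.

If $|K|\le n-2$, it follows that $|K|=3$ and that the outside vertices have distinct red neighbors in $K$. Three outside vertices then form a blue 6-cycle with $K$. This cycle has red chords, a contradiction. ∎

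**Remark** The exceptional index can occur. With $\mathbf 1$ the vector of ones, take

$$A=\begin{pmatrix}\varepsilon&\mathbf 1^{\mathrm T}\\ \mathbf 1&I+t\mathbf 1\mathbf 1^{\mathrm T}\end{pmatrix}.$$

Cycles that avoid index 1 run in a positive definite block. For a cycle $1,i_1,\dots,i_m$, restrict to its principal submatrix and first put $\varepsilon=0$. The errors in $N_{\{1,i_1\}}$ are then parametrized by the vectors $(z^{(i_1)},\dots,z^{(i_m)})$ of zero sum. As $t\to\infty$, the action of one cycle on them tends to successive averaging of neighboring entries, which is a strict contraction.

By continuity, the hypotheses of Theorem 10 hold for large $t$ and sufficiently small $\varepsilon>0$. Yet $A$ has $n-1$ positive eigenvalues and one negative eigenvalue.

Finally, convergence on Lorentzian matrices comes from the overlap of consecutive steps, and larger blocks cannot replace it.

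**Proposition 11** Let $A$ be Lorentzian. The block iteration $z_k=P_{T_k}z_{k-1}$ tends to zero if consecutive blocks intersect and each index is used infinitely often. Alternating between any two disjoint nonempty blocks is unbounded for some initial guess.

*Proof.* All nonempty sets are $(-1)$-definite, so the first claim is Lemma 3. All pivots $h_{R,j}$ with $R\ne\emptyset$ are negative, so $\det A_R$ has sign $(-1)^{|R|-1}$.

Let $S,T$ be disjoint and nonempty, and let $B$ be the submatrix with rows $S$ and columns $T$. For an error supported in $S\cup T$, solving on $T$ and then on $S$ multiplies its $S$-part by $M=A_S^{-1}BA_T^{-1}B^{\mathrm T}$. Since

$$\det(I-M)=\frac{\det A_{S\cup T}}{\det A_S\det A_T}<0,$$

$M$ has a real eigenvalue greater than 1. ∎

## 4. Examples

All values below are obtained by exact calculation.

**Example 1 (passing through perfect correlation).** Let $A=(1-\rho)I+\rho\mathbf 1\mathbf 1^{\mathrm T}$. This matrix is positive definite for $0\le\rho<1$ and Lorentzian for $\rho>1$. In both ranges $\lambda=|1-\rho|$ and $\Delta=|1-\rho^2|$, so

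$$\kappa=n(1+\rho).$$

The GRGSO bound thus extends continuously across the singular value $\rho=1$, where GRGS changes from convergent to divergent. Table 2 shows one run of each method.

**Table 2.** Residuals for $n=3$ and $\rho=2$, starting from the same $s_1$, with $j_1=1$.

| Method | $s_1$ | $s_2$ | $s_3$ | $s_4$ | $s_5$ |
|---|---|---|---|---|---|
| GRGS | $(0,0,1)$ | $(-2,-2,0)$ | $(0,2,4)$ | $(-8,-6,0)$ | $(0,10,16)$ |
| GRGSO | $(0,0,1)$ | $(0,-\frac23,0)$ | $(\frac49,0,0)$ | $(0,0,-\frac8{27})$ | $(0,\frac{16}{81},0)$ |

**Example 2 (multiquadrics).** Let $x_1,\dots,x_n$ be distinct points of a Euclidean space, with diameter $d$, and let

$$a_{ij}=\sqrt{c^2+\|x_i-x_j\|^2},\qquad c>0.$$

Micchelli [16] proved that $A$ has one positive and $n-1$ negative eigenvalues. Hence GRGSO solves every such interpolation system, with no polynomial side condition, and $\kappa=nd^2/(c\lambda)$. This involves $1/\lambda$, whereas applying the bound of [6] to $A^2\beta=Ab$ involves $1/\lambda^2$. By Proposition 11, multiplicative Schwarz over subdomains that cover the points also converges as soon as consecutive subdomains share a single point.

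**Example 3 (a matrix that needs memory three).** Let $a_{ij}=|x_i-x_j|^3$ for $n\ge5$ distinct real points. The principal minors of order 2 are negative. Each $3\times3$ principal submatrix has zero trace and positive determinant, and so has two negative eigenvalues. If $z\ne0$ and $\sum z^{(i)}=\sum z^{(i)}x_i=0$, the classical spline identity gives

$$Q(z)=12\int_{\mathbb R}\Big(\sum_iz^{(i)}(x-x_i)_+\Big)^2dx>0.$$

Hence every principal submatrix of order $m\ge3$ has $m-2$ positive and two negative eigenvalues. By Lemma 1 and Theorem 6, the method converges in every complete order with memory 3, but not with memory 2.

**Example 4 (the boundary of the Lorentzian class).** Let $a_{ij}=\|x_i-x_j\|$ for distinct points. This matrix has one positive and $n-1$ negative eigenvalues [17], and its diagonal is zero. As $a_{ii}\to0$, step (3) tends to

$$\beta_{k+1}=\beta_k+\frac{s_k^{(j)}}{a_{ij}}e_i.$$

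In cyclic order this is ordinary Gauss-Seidel with equation $i+1$ (mod $n$) solved for unknown $i$. Let $M$ be its iteration matrix.

A step on unknown $i$ leaves $s^{(i)}$ unchanged, sets $s^{(i+1)}=0$, and preserves $Q$ on $N_{\{i\}}$. So $M$ maps $\mathbb R^n$ into $N_{\{1,n\}}$ and preserves $Q$ there. By Lemma 1, $Q$ is negative definite on that subspace. Thus $M$ has two zero eigenvalues and $n-2$ eigenvalues of modulus one. None equals 1, since $A$ is nonsingular. Consequently the damped sweep $(1-\omega)I+\omega M$ converges for every $0<\omega<1$ and every such point set.

**Example 5 (the sign condition in Theorem 7(d)).** Take $n=3$, a unit diagonal, $a_{12}=2$, $a_{23}=1/3$ and $a_{13}=2/3$. Then $A/A_{\{2\}}=\operatorname{diag}(-3,8/9)$, so $A$ is neither positive definite nor Lorentzian.

Because this Schur complement is diagonal, the consecutive indices $1,2,3$ or $3,2,1$ solve the system exactly. GRGSO never selects either of its last two indices, so it terminates within five steps. The sign condition for (d) therefore cannot be omitted.

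## 5. Conclusion

Among nonsingular symmetric matrices with positive diagonal and nonzero $2\times2$ principal minors, the oblique method converges in every complete order on exactly two classes: the positive definite and the Lorentzian matrices. On the second class GRGSO keeps its usual linear rate, although GRGS diverges.

Two questions remain open. For diagonals of mixed sign, Theorem 9 gives only a necessary condition. When the $\theta_{ij}$ take both signs, Example 5 shows that a particular selection rule can converge on further matrices, and we have not determined that set for GRGSO.

## References

[1] Reich, E. (1949) On the Convergence of the Classical Iterative Method of Solving Linear Simultaneous Equations. *Annals of Mathematical Statistics*, **20**, 448-451.

[2] Ostrowski, A.M. (1954) On the Linear Iteration Procedures for Symmetric Matrices. *Rendiconti di Matematica e delle sue Applicazioni*, **14**, 140-163.

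[3] Leventhal, D. and Lewis, A.S. (2010) Randomized Methods for Linear Constraints: Convergence Rates and Conditioning. *Mathematics of Operations Research*, **35**, 641-654.

[4] Bai, Z.Z. and Wu, W.T. (2019) On Greedy Randomized Coordinate Descent Methods for Solving Large Linear Least-Squares Problems. *Numerical Linear Algebra with Applications*, **26**, e2237.

[5] Wang, F., Li, W.G., Bao, W.D. and Lv, Z.L. (2021) Gauss-Seidel Method with Oblique Direction. *Results in Applied Mathematics*, **12**, 100180.

[6] Li, W.F. and Zhang, P.P. (2023) Greedy Randomized Gauss-Seidel Method with Oblique Direction. *Journal of Applied Mathematics and Physics*, **11**, 1036-1048.

[7] Su, Y., Han, D., Zeng, Y. and Xie, J. (2023) On Greedy Multi-Step Inertial Randomized Kaczmarz Method for Solving Linear Systems. arXiv:2308.00467.

[8] Wathen, A. (2024) A Note on Indefinite Matrix Splitting and Preconditioning. arXiv:2412.01554.

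[9] Cai, X.C. and Widlund, O.B. (1993) Multiplicative Schwarz Algorithms for Some Nonsymmetric and Indefinite Problems. *SIAM Journal on Numerical Analysis*, **30**, 936-952.

[10] Echeverría, C., Liesen, J. and Tichý, P. (2021) Analysis of the Multiplicative Schwarz Method for Matrices with a Special Block Structure. *Electronic Transactions on Numerical Analysis*, **54**, 31-50.

[11] Faul, A.C. and Powell, M.J.D. (1999) Proof of Convergence of an Iterative Technique for Thin Plate Spline Interpolation in Two Dimensions. *Advances in Computational Mathematics*, **11**, 183-192.

[12] Beatson, R.K., Light, W.A. and Billings, S. (2000) Fast Solution of the Radial Basis Function Interpolation Equations: Domain Decomposition Methods. *SIAM Journal on Scientific Computing*, **22**, 1717-1740.

[13] Haynsworth, E.V. (1968) Determination of the Inertia of a Partitioned Hermitian Matrix. *Linear Algebra and Its Applications*, **1**, 73-81.

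[14] Elsner, L., Koltracht, I. and Neumann, M. (1990) On the Convergence of Asynchronous Paracontractions with Application to Tomographic Reconstruction from Incomplete Data. *Linear Algebra and Its Applications*, **130**, 65-82.

[15] Meany, R.K. (1969) A Matrix Inequality. *SIAM Journal on Numerical Analysis*, **6**, 104-107.

[16] Micchelli, C.A. (1986) Interpolation of Scattered Data: Distance Matrices and Conditionally Positive Definite Functions. *Constructive Approximation*, **2**, 11-22.

[17] Schoenberg, I.J. (1937) On Certain Metric Spaces Arising from Euclidean Spaces by a Change of Metric and Their Imbedding in Hilbert Space. *Annals of Mathematics*, **38**, 787-793.
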